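# The Price of Not Watching an Exponential Cox–Ingersoll–Ross Discounting Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eisenberg and Mishura maximised expected consumption and dividends discounted by $e^{-r_t}$, where $dr_t=(ar_t+b)\,dt+\delta\sqrt{r_t}\,dW_t$ and $a,b,\delta>0$. Their optimal strategies ignore $r$ if the income is deterministic and $\delta^2\le 2a$, or if the surplus is Brownian and $\delta^2=2a$. We measure the cost of ignoring $r$ when $\delta^2>2a$.

For a deterministic income, the worst ratio, over $b$ and the initial state, of the optimal value to that of the best fixed schedule is exactly $\delta^2/(2a)$. For an independent Brownian surplus with positive drift, the worst ratio of the optimal value to that of the best strategy ignoring $r$ lies between $\delta^2/(2a)$ and $\delta^2/(2a)+13$. For a deterministic income of constant positive rate, the smallest loss attainable with $n$ adaptively timed observations of the path of $r$ has the exact order $n^{-3}$.

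**Key words:** Cox–Ingersoll–Ross process, consumption, dividends, Brownian risk model, controlled observations, lower bounds.

*2020 Mathematics Subject Classification:* Primary 93E20; Secondary 91G05, 60J60.

## 1 Introduction

### 1.1 General Introduction

A company knows its own surplus at all times, but it revises its view of interest rates only occasionally. Models with stochastic discounting usually let the decision maker follow the discounting process without interruption. It is natural to ask how much of the optimal value depends on this assumption.

Eisenberg and Mishura [10] discount by $e^{-r_t}$, where $r$ is a transient Cox–Ingersoll–Ross (CIR) process with drift $ar+b$ and volatility $\delta\sqrt r$. For a linear income and $\delta^2\le 2a$, they show that immediate spending is optimal. For a Brownian surplus and $\delta^2=2a$, a constant dividend barrier is optimal. Neither strategy looks at $r$. If the income is linear and $\delta^2>2a$, their optimal strategy spends exactly when $r$ is below a level $r^*$, which requires continuous observation.

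Bandini et al. [2] later solved the Brownian problem for a non-negative discount rate driven by a mean-reverting CIR process, again under full observation. Eisenberg and Krühner [9] estimate the suboptimality of given dividend strategies under exponential utility and a constant rate. Restricted observation has been studied in optimal stopping. Anderson and Friedman [1] charge for inspections. Dupuis and Wang [8] show that stopping on a grid of mesh $h$ loses an amount of order $h$. Bayraktar and Kravitz [4] allow $n$ adaptively timed observations in quickest detection and prove convergence to the continuous value. We take the idea of an observation budget from them.

In the present paper we assume $\delta^2>2a$ and ask how far the results of [10] carry over to an agent who observes $r$ rarely or never. For a deterministic income, we compute the worst ratio between the optimal value and the value of the best fixed schedule, for every triple $(a,b,\delta)$. Its supremum over $b$ is $\delta^2/(2a)$. For large $\delta^2/a$, a fixed number of observations reduces this worst case by at most a polylogarithmic factor.

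If the parameters are fixed and the income has a constant positive rate, every strategy with $n$ observations loses at least a constant times $n^{-3}$. We construct a strategy attaining this order.

In the Brownian risk model, the worst loss factor for strategies ignoring $r$ is again $\delta^2/(2a)$, up to an additive constant of at most 13. A single payment at a deterministic date achieves the upper bound. Constant barriers, in contrast, guarantee no positive fraction of the optimum. We are not aware of earlier bounds of this kind for either model.

The next subsection collects the facts on CIR processes that we need. Section 2 treats first the deterministic income and then the Brownian surplus. The technical proofs are in the appendix, Section 3.

### 1.2 Preliminaries

Throughout, $a,b>0$ and $\delta^2>2a$. Put
$$\kappa:=\frac{2a}{\delta^2}\in(0,1),\qquad \nu:=\frac{2b}{\delta^2},\qquad R:=\frac{\nu}{1-\kappa}.$$
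A change of the time unit rescales the income and surplus parameters and leaves all values unchanged. We may therefore assume
$$dr_t=(\kappa r_t+\nu)\,dt+\sqrt{2r_t}\,dW_t .$$
We write $P_t\varphi(r):=\mathbb E_r[\varphi(r_t)]$ and let $\{\mathcal F_t\}$ be the augmented filtration of $\{r_t\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $\kappa$ and $\nu$.

The following facts are standard; see [5, 6]. With $D_\theta(t):=1+\theta(e^{\kappa t}-1)/\kappa$,
$$\mathbb E_r[e^{-\theta r_t}]=D_\theta(t)^{-\nu}\exp\Big\{-r\Big(\kappa+\frac{\theta-\kappa}{D_\theta(t)}\Big)\Big\},\qquad\theta\ge0. \tag{1}$$
In particular, $e^{\kappa\nu t-\kappa r_t}$ is a martingale. With $D:=D_1$ we have
$$M(r,t):=\mathbb E_r[e^{-r_t}]=D(t)^{-\nu}e^{-\beta(t)r},\qquad \beta:=\kappa+\frac{1-\kappa}{D}=(\log D)', \tag{2}$$
and $\beta$ decreases from $1$ to $\kappa$.

The process is *additive*: for $z\ge0$, the law of $r_t$ under $\mathbb P_{r+z}$ is that of $r_t+\zeta$ under $\mathbb P_r$, with an independent $\zeta\ge0$.

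Let $\gamma(r):=r^{-\nu}e^{-\kappa r}$ and $S(r):=\int_r^\infty\gamma(y)\,dy$. Started at $y\ge z>0$, the process reaches $z$ with probability $S(y)/S(z)$. Its Green function is given by
$$\int_0^\infty P_t\varphi(y)\,dt=\int_0^\infty S(y\vee z)\frac{\varphi(z)}{z\gamma(z)}\,dz,\qquad \varphi\ge0 . \tag{3}$$

**Lemma 1.1.** *The ratio $S/\gamma$ increases strictly from $0$ to $1/\kappa$. Let $r^*$ be the point where it equals $1$, and put $A:=(1-\kappa)r^*$. Then $\nu-1\le A<\nu$, and*
$$\frac{S(r)}{\gamma(r)}\le\frac{r}{\kappa r+A}\qquad\text{for } r\ge r^*.$$

The proof is in Section 3. The level $r^*<R$ is the optimal barrier found in [10]. Define
$$u(r):=\begin{cases}e^{-r},& r\le r^*,\\ (r^*)^\nu e^{-A}S(r),& r\ge r^*,\end{cases}$$
$$f(r):=\big(\nu-(1-\kappa)r\big)e^{-r}\mathbf 1_{[r\le r^*]},\qquad g(r):=u(r)-e^{-r}.$$

By Lemma 1.1, $u$ is continuously differentiable and $\kappa<-u'/u\le1$, with $-u'/u<1$ above $r^*$. Hence $e^ru(r)$ is non-decreasing, and $g$ is positive exactly above $r^*$. Moreover,
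$$u(r)\le e^{-\kappa r},\qquad P_tu(r)\le e^{-\kappa\nu t-\kappa r}. \tag{4}$$
The function $f$ is non-increasing and bounded away from zero on $[0,r^*]$. Since $g''(r^*+)=e^{-r^*}(\nu-A)/r^*>0$, we have $g(r)\asymp(r-r^*)^2$ on $[r^*,2r^*]$.

The second derivative of $u$ is bounded and piecewise continuous, and $ru''+(\kappa r+\nu)u'=-f$ for $r\neq r^*$. By Itô's formula, $u(r_t)+\int_0^tf(r_s)\,ds$ is a martingale. Together with (4), this gives
$$u=\int_0^\infty P_tf\,dt. \tag{5}$$

Finally, we need estimates near the barrier. Let $J:=[r^*/2,2r^*]$ and $d(y):=|\sqrt y-\sqrt{r^*}|$. A *visit* is a time $t$ with $r_t=r^*$. We denote by $\pi_h(y)$ the $\mathbb P_y$-probability of a visit in $[0,h]$.

**Lemma 1.2.** *Let $0<h\le1$ and $y\in J$.*

(a) $e^{-2d(y)^2/h}\lesssim\pi_h(y)\lesssim e^{-d(y)^2/h}$.

(b) $\mathbb P_{r^*}[\text{no visit in }[h,\infty)]\gtrsim\sqrt h$.

(c) $\mathbb E_{r^*}[\sup_{t\le h}g(r_t)]\lesssim h$.

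(d) *If $d(y)^2\le h$ and $h/2\le t\le h$, then $P_tf(y)\gtrsim1$ and $P_tg(y)\gtrsim h$.*

The proof is in Section 3.

## 2 Main Results

An *income* is a deterministic, non-negative, non-decreasing, right-continuous function $I$ of at most linear growth. The model of [10] is the *linear income* $I_t=x+\mu t$ with $x\ge0$ and $\mu>0$.

A strategy is an adapted, non-decreasing, right-continuous process $C$ with $0\le C\le I$. Its holdings are $X^C:=I-C$. Integrals against $dC$ and $dI$ run over $[0,\infty)$, with $C_{0-}=I_{0-}=0$. Let
$$V^C(r):=\mathbb E_r\Big[\int e^{-r_t}\,dC_t\Big],\qquad V(r):=\sup_CV^C(r).$$
For the linear income we also write $V(r,x)$. The next lemma recasts the verification theorem of [10, Section 2.2] as a formula for the loss of any strategy.

**Lemma 2.1.** *We have $V(r)=\int P_tu(r)\,dI_t=\int_0^\infty I_t\,P_tf(r)\,dt$. For every strategy $C$,*
$$V(r)-V^C(r)=\mathbb E_r\Big[\int_0^\infty X_t^Cf(r_t)\,dt+\int g(r_t)\,dC_t\Big]. \tag{6}$$

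*Proof.* By (5) and the strong Markov property, $u(r_t)$ is the optional projection of $\int_t^\infty f(r_s)\,ds$. Hence
$$\mathbb E_r\int u(r_t)\,dC_t=\mathbb E_r\int_0^\infty C_sf(r_s)\,ds,$$
and the same holds with $I$ in place of $C$. Subtraction gives (6) with $\int P_tu\,dI_t$ in place of $V$. The right side of (6) is non-negative. It vanishes for $C_t=\sup\{I_s: s\le t,\ r_s\le r^*\}$, where $\sup\emptyset=0$. □

We say that $C$ *uses $n$ observations* if there are dates
$$0=T_0\le T_1\le\dots\le T_n\le T_{n+1}=\infty$$
such that $T_{k+1}$ and $C_t\mathbf 1_{[t<T_{k+1}]}$ are $\mathcal F_{T_k}$-measurable for all $k\le n$ and $t\ge0$. Thus an observation reveals the path up to its date. The agent then fixes the next date and all payments before it.

Let $V_n$ be the supremum of $V^C$ over these strategies. In particular, $V_0$ is the value of the best deterministic schedule. By the strong Markov property,
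$$V^C(r)=\sum_{k=0}^n\mathbb E_r\int_{[T_k,T_{k+1})}M(r_{T_k},t-T_k)\,dC_t. \tag{7}$$

### 2.1 The case $n=0$

By (2), $M(r,\cdot)$ increases up to the date $t^*$ given by $D(t^*)=1\vee(r/R)$, and decreases afterwards. Its maximum is
$$m(r):=\begin{cases}e^{-r},&r\le R,\\ R^\nu e^{-\nu}\gamma(r),&r\ge R.\end{cases}$$
Put $M^*(r,t):=M(r,t\vee t^*)$. This function dominates $M$ and is non-increasing in $t$. For a deterministic $C$, integration by parts gives
$$\int M\,dC\le\int M^*dC\le\int M^*dI.$$
Equality holds for $C_t=I_t\mathbf 1_{[t\ge t^*]}$. The best schedule therefore saves until $t^*$ and spends everything from then on, and
$$V_0(r)=\int M^*(r,t)\,dI_t. \tag{8}$$

Define
$$K:=\frac{\delta^2}{2a}\Big(\frac A\nu\Big)^{\nu}e^{\nu-A}.$$

**Theorem 2.2.** *Let $\delta^2>2a$. For every income and every $r\ge0$ we have $V(r)\le KV_0(r)$. For the linear income with any fixed $\mu>0$,*
$$\sup_{r,x}\frac{V(r,x)}{V_0(r,x)}=K<\frac{\delta^2}{2a},\qquad \lim_{b\to\infty}K=\frac{\delta^2}{2a}.$$

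*Proof.* For $r\ge R$ we have $u/m=\kappa K\,S/\gamma$. By Lemma 1.1,
$$\frac{u(r)}{m(r)}\uparrow K\qquad\text{as } r\uparrow\infty,\ r\ge R. \tag{9}$$
By Lemma 2.1 and (8), the upper bound follows once we show $P_tu(r)\le KM^*(r,t)$ for all $r$ and $t$.

If $r\ge RD(t)$, then $t\le t^*$ and $M^*(r,t)=m(r)$. The claim follows from $P_tu\le u$ and (9).

If $r<RD(t)$, then $M^*(r,t)=M(r,t)$. Put $r':=RD(t)$ and apply additivity with $z=r'-r$. Since $u(y+\zeta)\ge u(y)e^{-\zeta}$,
$$P_tu(r')\ge P_tu(r)\,\mathbb E[e^{-\zeta}],\qquad M(r',t)=M(r,t)\,\mathbb E[e^{-\zeta}].$$
Hence $P_tu(r)/M(r,t)\le P_tu(r')/M(r',t)$. As $M(r',t)=m(r')$, the first case bounds this by $K$.

For the linear income, $V(r,x)/V_0(r,x)\to u(r)/m(r)$ as $x\to\infty$. By (9), the supremum is $K$.

Finally, $z^\nu e^{-z}$ increases strictly on $[0,\nu]$. Thus $A<\nu$ gives $\kappa K<1$. For $\nu>1$, the bound $A\ge\nu-1$ gives $\kappa K\ge e(1-1/\nu)^\nu$, which tends to $1$ as $\nu\to\infty$. □

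**Example 2.3.** The example in [10] has $a=0.001$, $b=0.002$ and $\delta=0.07$. Numerically, $r^*\approx0.66$ and $K\approx2.05$, while $\delta^2/(2a)=2.45$. In the worst initial states, the best schedule earns about half of the optimum.

### 2.2 The case of a fixed $n$

For a large volatility, a few observations remove little of the factor $\delta^2/(2a)$.

**Proposition 2.4.** *There is an absolute constant $c$ such that, for $\delta^2\ge4a$, $b=\delta^2$, the linear income and every $n\ge0$,*
$$\sup_{r,x}\frac{V(r,x)}{V_n(r,x)}\ge\frac{\delta^2/(2a)}{c^{\,n+1}\big(1+\log\frac{\delta^2}{2a}\big)^{n}} .$$

*Proof.* Here $\nu=2$ and $\kappa\le1/2$. The constants $c_i$ in this proof are absolute. Let
$$\omega(r):=(1+r)^{-2}e^{-\kappa r}=\int_0^\infty ze^{-z}e^{-(\kappa+z)r}\,dz .$$
Since $2\le R\le4$, we have $m\le c_1\omega$. By (1), with $\hat z:=z/D_{\kappa+z}(t)\le z$,
$$P_t\omega(r)=e^{-\kappa r}\int_0^\infty\hat z^2e^{-\hat zr}e^{-z}\,\frac{dz}z .$$

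For $z\ge\kappa$, use $\hat z^2e^{-\hat zr-z/2}\le c_2(1+r)^{-2}$ and $\int_\kappa^\infty e^{-z/2}\,dz/z\le2\log(e/\kappa)$.

For $z\le\kappa$, put $z':=ze^{-\kappa t}$. Then $z'/2\le\hat z\le z'\le z$, so this part of the integral is at most
$$\int_0^\infty z'e^{-z'(1+r)/2}\,dz'=4(1+r)^{-2}.$$

Therefore $P_t\omega\le\Lambda\omega$ for all $t$, where $\Lambda:=c_3\log(e/\kappa)\ge2$. Since $T_{k+1}$ is known at time $T_k$, induction gives $\mathbb E_r[\omega(r_{T_k});T_k<\infty]\le\Lambda^k\omega(r)$.

Write $C=(C\wedge x)+(C-x)^+$. The second summand earns at most $V(r,0)$. Applying (7) to the first, we obtain
$$V_n(r,x)\le 2c_1\Lambda^n\,x\,\omega(r)+V(r,0).$$
On the other hand, $V(r,x)\ge xu(r)$. Since $1\le A<2$ and $r^*>A$,
$$\lim_{r\to\infty}\frac{u(r)}{\omega(r)}=\frac{(r^*)^2e^{-A}}\kappa\ge\frac{e^{-2}}\kappa .$$
Let first $x\to\infty$ and then $r\to\infty$. □

### 2.3 The case $n\to\infty$

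In this subsection the income is linear, and all parameters and the initial state are fixed. The lower bound rests on a dilemma. Income arriving while $r$ is close to $r^*$ must be either spent or kept, and formula (6) charges for both decisions.

**Lemma 2.5.** *There is $c=c(\kappa,\nu,r)>0$ such that $V(r,x)-V_n(r,x)\ge c\mu n^{-3}$ for all $n\ge1$.*

*Proof.* Let $C$ use $n$ observations. For an integer $N\ge1$, put $h:=1/N$ and $t_j:=1+jh$ for $0\le j<N$. Consider the events
$$E_j:=\{r_{t_j}\in J,\ d(r_{t_j})^2\le h\},\qquad F_j:=\bigcup_{k=0}^n\{T_k\le t_j,\ T_{k+1}\ge t_j+h\}.$$
Both belong to $\mathcal F_{t_j}$, and $C_t\mathbf 1_{F_j}$ is $\mathcal F_{t_j}$-measurable for $t<t_j+h$.

The transition density from $r$ is positive and continuous on $[1,2]\times J$. Hence $\mathbb P_r[E_j]\ge c_0\sqrt h$ for some $c_0=c_0(\kappa,\nu,r)>0$. The event $F_j$ fails only if $(t_j,t_j+h)$ contains an observation, so at most $n$ of these events fail. Consequently,
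$$\sum_j\mathbb P_r[E_j\cap F_j]\ge c_0\sqrt N-n .$$

On $E_j\cap F_j$, consider the payments in $(t_j+h/2,t_j+h)$, which are known at time $t_j$. Either they total at least $\mu h/8$, or $X^C_t\ge\mu h/8$ throughout $(t_j+3h/4,t_j+h)$. Apply Lemma 1.2(d) to $g$ in the first case and to $f$ in the second. In both cases, the contribution of this interval to (6), given $\mathcal F_{t_j}$, is $\gtrsim\mu h^2$. Thus
$$V-V^C\gtrsim\mu N^{-2}\big(c_0\sqrt N-n\big).$$
Choose $N=\lceil(2n/c_0)^2\rceil$. □

For the upper bound, we halve time intervals until an estimate of the loss on each is small. This is a familiar device in adaptive approximation [7]. Here the estimate must involve the holdings, since an agent who has saved for a long time loses more by missing the barrier.

**The scheme.** Fix an accuracy $\varepsilon\in(0,1)$ and a horizon $H\in\mathbb N$. Start at an observation date, called $0$, with holdings that vanish if $r_0\le r^*$. Let $h_0$ be the largest integer power of two not exceeding $\sqrt\varepsilon$. Divide $[0,H]$ into intervals of length $h_0$, and process them from left to right as follows.

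- If the current interval $[t,t+h]$ satisfies
$$(X^C_t+\mu h)\,h\,\pi_h(r_t)>\mu\varepsilon^4, \tag{10}$$
then *split* it and process its two halves in turn.
- Otherwise call it a *leaf*. During the leaf, spend the income as it arrives if $r_t\le r^*$, and save it if $r_t>r^*$. Observe at $t+h$. If $r$ has been at or below $r^*$ anywhere in $[t,t+h]$, pay out all holdings.

The splitting terminates because the holdings are bounded on $[0,H]$. Each leaf uses one observation.

**Lemma 2.6.** *Given the past at its left endpoint $t$, the contribution of a leaf $(t,t+h]$ to (6) is $\lesssim\mu\varepsilon^4$.*

*Moreover, there are $\varepsilon_0,c_*>0$, depending only on $\kappa$ and $\nu$, with the following property. If*
$$\varepsilon\le\varepsilon_0,\qquad H\le\varepsilon^{-1/2},\qquad X_0^C/\mu+H\le\varepsilon^{-1},$$
*then the expected number of leaves is at most $c_*/\varepsilon$, for every value of $r_0$.*

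The proof is in Section 3. It remains to turn this bound in expectation into a budget that is never exceeded.

**Theorem 2.7.** *Let $\delta^2>2a$, $r\ge0$ and $I_t=x+\mu t$ with $x\ge0$ and $\mu>0$. There are $c_1,c_2>0$, independent of $n$, such that*
$$c_1n^{-3}\le V(r,x)-V_n(r,x)\le c_2n^{-3}\qquad\text{for all }n\ge1 .$$

*Proof.* By Lemma 2.5, only the upper bound is needed, and we may assume that $n$ is large. Put
$$H:=\Big\lceil\frac{4\log n}{\kappa\nu}\Big\rceil,\qquad i_0:=\Big\lfloor\frac{\log_2n}2\Big\rfloor,\qquad n_i:=\lfloor2^{-i}n\rfloor,\qquad\varepsilon_i:=\frac{2^8c_*}{n_i}.$$

Pay $x$ at time zero if $r\le r^*$. Then run stages $i=1,\dots,i_0$. Stage $i$ follows the scheme with accuracy $\varepsilon_i$ and horizon $H$, counted from the start of the stage. It *succeeds* if the scheme ends within $n_i$ observations. Otherwise it is abandoned at its $n_i$-th observation, where the next stage begins.

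Let $\vartheta$ be the end of the first successful stage, or the end of stage $i_0$ if all stages fail. At time $\vartheta$ pay out everything, and afterwards spend the income without observing. This strategy uses at most $\sum_i n_i\le n$ observations.

The holdings never exceed $x+\mu i_0H=O(\log^2n)$, and $\varepsilon_i=O(n^{-1/2})$ uniformly in $i\le i_0$. Hence Lemma 2.6 applies to every stage. By Markov's inequality, a stage fails with conditional probability at most $2^{-8}$. The stages therefore contribute to (6) at most a constant times
$$\sum_{i\le i_0}2^{-8(i-1)}n_i\varepsilon_i^4=O\Big(n^{-3}\sum_{i\ge1}2^{-5i}\Big)=O(n^{-3}).$$

Since $g(r)\le e^{-\kappa r}$, the final payment and the time after $\vartheta$ contribute $O(\log^2n)\,\mathbb E_r[e^{-\kappa r_\vartheta}]$. Optional stopping for $e^{\kappa\nu t-\kappa r_t}$ gives
$$\mathbb E_r[e^{-\kappa r_\vartheta}]\le\mathbb P_r[\vartheta<H]+e^{-\kappa\nu H}\le2^{-8i_0}+n^{-4}=O(n^{-4}).$$
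The total loss is $O(n^{-3})$. □

**Remark 2.8.** The adaptive choice of dates is essential. If they are fixed in advance, the events $F_j$ in the proof of Lemma 2.5 are deterministic. Taking $N=2n$ then gives $\sum_j\mathbb P_r[E_j\cap F_j]\ge c_0n\sqrt h$, and the loss is at least of order $n^{-3/2}$.

### 2.4 The Brownian risk model

Now let the surplus be $X_t=x+\mu t+\sigma B_t$, where $x,\mu,\sigma>0$ and the Brownian motion $B$ is independent of $W$. A dividend strategy $C$ is non-negative, non-decreasing, right-continuous and adapted to $(W,B)$. It satisfies $C_t\le X_t$ up to and including the ruin time $\tau^C:=\inf\{t:X_t-C_t\le0\}$, and is constant afterwards.

Let $U(r,x)$ be the supremum of $\mathbb E\int e^{-r_t}\,dC_t$ over all dividend strategies. Let $U_0(r,x)$ be the supremum over those adapted to $B$ alone. These may depend on the initial value of $r$ and on the whole history of the surplus.

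Let $\tau$ be the ruin time without dividends, and put
$$I_t:=\mathbb E[X_{t\wedge\tau}]=x+\mu\int_0^t\mathbb P[\tau>s]\,ds. \tag{11}$$
This is a concave income. To *liquidate at $t$* means to pay nothing before $t$, and to pay $X_t$ at time $t$ if $t<\tau$. For a deterministic $t$, this earns $M(r,t)I_t$.

**Lemma 2.9.** *For every concave income $I$ and every $r\ge0$,*
$$V(r)\le\Big(\frac1\kappa+13\Big)\max_{t\ge0}M(r,t)I_t .$$

The proof is in Section 3.

**Theorem 2.10.** *Let $\delta^2>2a$ and $b,\mu,\sigma>0$. For all $r\ge0$ and $x>0$, with $I$ given by (11),*
$$U(r,x)\le\Big(\frac{\delta^2}{2a}+13\Big)\max_{t\ge0}M(r,t)I_t\le\Big(\frac{\delta^2}{2a}+13\Big)U_0(r,x).$$
*Moreover, $\sup_{r,x}U/U_0\ge K$. Consequently,*
$$\frac{\delta^2}{2a}\le\sup_{b,r,x}\frac{U(r,x)}{U_0(r,x)}\le\frac{\delta^2}{2a}+13 .$$

*Proof.* Given a dividend strategy $C$, integrate out $B$ to obtain $\bar C_t:=\mathbb E[C_t\mid W]$. By independence, $\bar C$ is non-decreasing, right-continuous and adapted to $W$, and it has the same return as $C$.

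Conditionally on the whole path of $W$, the process $B$ is still a Brownian motion. Since $\tau^C\le\tau$, optional stopping gives
$$\bar C_t\le\mathbb E[X_{t\wedge\tau^C}\mid W]=x+\mu\,\mathbb E[t\wedge\tau^C\mid W]\le I_t .$$
Hence $U(r,x)\le V(r)$ for the income (11). Lemma 2.9 yields the upper bound.

If $C$ is adapted to $B$, then $\bar C$ is deterministic. By (8) and (11),
$$U_0(r,x)\le x\,m(r)+\mu\int_0^\infty M^*(r,t)\,dt .$$
Now liquidate at $\rho:=\inf\{t:r_t\le r^*\}$. By independence and $I\ge x$,
$$U(r,x)\ge\mathbb E_r[e^{-r_\rho}I_\rho;\ \rho<\infty]\ge x\,u(r).$$
Let $x\to\infty$ and then $r\to\infty$. By (9), $\sup_{r,x}U/U_0\ge K$. The last assertion follows from Theorem 2.2. □

**Remark 2.11.** Constant barriers are optimal for $\delta^2=2a$ by [10]. For every $\delta^2>2a$ they lose an unbounded factor, even if the barrier is chosen knowing $(r,x)$.

Indeed, such a strategy pays at most $x$ at time zero. In $(0,t]$ it pays at most $\max_{s\le t}(\mu s+\sigma B_s)$, whose mean is at most $\mu t+\sigma\sqrt t$. Its return is therefore at most
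$$xe^{-r}+\int M^*(r,t)\,d(\mu t+\sigma\sqrt t).$$
As $x\to\infty$, the lower limit of the ratio of $U$ to this bound is at least $e^ru(r)$. This tends to infinity with $r$.

### 2.5 Conclusion

In [10], the quotient $\delta^2/(2a)$ separates two regimes. We have shown that above the threshold it also measures the worst-case value of watching the discounting process. It does so exactly for a deterministic income, and up to an additive constant for a Brownian surplus. For a linear income and fixed parameters, an order of $\varepsilon^{-1/3}$ observations is necessary and sufficient to come within $\varepsilon$ of the optimum.

We have not determined the exact worst ratio in the Brownian model, and the constant 13 has not been optimised. The Brownian model with $\delta^2<2a$ is not treated here. We also leave open whether the logarithmic power in Proposition 2.4 is sharp, and whether $n^3(V-V_n)$ converges.

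## 3 Appendix

#### Proof of Lemma 1.1

The first assertion follows from
$$\frac{S(r)}{\gamma(r)}=\int_0^\infty(1+z/r)^{-\nu}e^{-\kappa z}\,dz .$$
Put $k(r):=r\big(\gamma(r)/S(r)-\kappa\big)$, so that $k(r^*)=A$. Insert $\gamma(r)=\int_r^\infty(\kappa+\nu/y)\gamma(y)\,dy$ and substitute $y=r(1+\xi)$. This gives
$$k(r)=\nu\,\mathbb E\Big[\frac1{1+\xi}\Big],$$
where $\xi>0$ has a density proportional to $(1+\xi)^{-\nu}e^{-\kappa r\xi}$. Thus $0<k<\nu$ and
$$k'(r)=-\kappa\nu\operatorname{Cov}\Big(\frac1{1+\xi},\xi\Big)>0.$$
If $\nu>1$, then $k(0+)=\nu-1$. Hence $\nu-1\le A<\nu$ for every $\nu>0$. The last assertion is the inequality $k(r)\ge A$ for $r\ge r^*$. □

#### Proof of Lemma 1.2

With $c_t:=\kappa/(e^{\kappa t}-1)$, the transition density is [6]
$$p_t(y,z)=c_t\,e^{-c_t(ye^{\kappa t}+z)}\Big(\frac{z}{ye^{\kappa t}}\Big)^{(\nu-1)/2}\mathcal I_{\nu-1}\big(2c_t\sqrt{yze^{\kappa t}}\big).$$
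The modified Bessel function satisfies $\mathcal I_{\nu-1}(w)\asymp w^{-1/2}e^w$ for $w$ bounded away from zero. Since $c_t=1/t+O(1)$, it follows that
$$p_t(y,z)\asymp t^{-1/2}e^{-(\sqrt y-\sqrt z)^2/t},\qquad y,z\in J,\quad t\le1. \tag{12}$$
Let $J'$ be either $[r^*/2,r^*]$ or $[r^*,2r^*]$. For $j\in\{0,1,2\}$ and $1\le c\le4$,
$$\int_{J'}d(z)^j\,h^{-1/2}e^{-c\,d(z)^2/h}\,dz\asymp h^{j/2}. \tag{13}$$

(a) Take $J'$ on the side of $r^*$ opposite to $y$. By (12) and (13), $\inf_{t\le1}\mathbb P_{r^*}[r_t\in J']>0$. Continuity of the paths and the strong Markov property give $\pi_h(y)\asymp\mathbb P_y[r_h\in J']$. For $z\in J'$,
$$d(y)^2+d(z)^2\le(\sqrt y-\sqrt z)^2\le2d(y)^2+2d(z)^2 .$$
Now use (12) and (13) with $j=0$.

(b) From $z\in[r^*,2r^*]$, the probability of never visiting $r^*$ is $1-S(z)/S(r^*)\gtrsim d(z)$. Integrate against $p_h(r^*,z)$ and use (13) with $j=1$.

(c) We have $g(r)\lesssim(r-r^*)^2$ for all $r$. Doob's inequality, applied to the equation for $r$, gives $\mathbb E_{r^*}[\sup_{t\le h}(r_t-r^*)^2]\lesssim h$.

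(d) By (12), $p_t(y,z)\gtrsim h^{-1/2}e^{-4d(z)^2/h}$ for $z\in J$. Further, $f\gtrsim1$ on $[r^*/2,r^*]$ and $g\gtrsim d^2$ on $[r^*,2r^*]$. Use (13) with $j=0$ and $j=2$. □

#### Proof of Lemma 2.6

**Part I: the loss on a leaf.** At each observation date $t$, the holdings vanish if $r_t\le r^*$. Hence a leaf $[t,t+h]$ without a visit contributes nothing to (6).

Suppose there is a visit. The term with $f$ is at most $\nu h(X_t^C+\mu h)$. Payments before the first visit are made where $g=0$, and the remaining payments total at most $X^C_t+\mu h$. Apply the strong Markov property at the first visit, together with Lemma 1.2(c). The conditional loss is
$$\lesssim(X_t^C+\mu h)\,h\,\pi_h(r_t)\le\mu\varepsilon^4 .$$

**Part II: the number of leaves.** This number equals the number of splits plus $H/h_0$, and $H/h_0\le2/\varepsilon$. It remains to count the splits.

If $r_t\notin J$, the process must pass an endpoint of $J$ before any visit. Since $h\le\sqrt\varepsilon$, Lemma 1.2(a) gives $\pi_h(r_t)\lesssim e^{-c/\sqrt\varepsilon}$ with $c=c(\kappa,\nu)>0$. For small $\varepsilon_0$, condition (10) then fails. So splits occur only when $r_t\in J$. We may also assume $16h\le1$, and then Lemma 1.2(a) gives
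$$\pi_h(r_t)^{1/8}\lesssim\pi_{16h}(r_t). \tag{14}$$

Suppose $[t,t+h]$ is split. Put $\alpha:=X_t^C/\mu$, and let $T$ be the integer power of two with $T\le\alpha\vee h<2T$. Then $h\le T$ and $\alpha+h\le3T$. By (10),
$$3Th\,\pi_h(r_t)>\varepsilon^4,\qquad \varepsilon^2/2\le T\le1/\varepsilon. \tag{15}$$

A visit at a time $s\in[0,t]$ forces $X^C_t\le\mu(t-s)$. If $T>h$, then $\alpha\ge T$, so there is no visit in $(t-T,t]\cap[0,\infty)$. Let $G_{t,h,T}$ denote this last event when $T>h$, and the sure event when $T=h$. By (14) and (15),
$$\#\{\text{splits}\}\lesssim\sum_{\varepsilon^2/2\le T\le1/\varepsilon}\ \sum_{h\le T\wedge h_0}\Big(\frac{Th}{\varepsilon^4}\Big)^{1/8}\sum_{t\in h\mathbb N_0}\pi_{16h}(r_t)\mathbf 1_{G_{t,h,T}}, \tag{16}$$
where $T$ and $h$ run over integer powers of two.

By the Markov property, the mean of the innermost sum is the expected number of $t\in h\mathbb N_0$ for which $G_{t,h,T}$ holds and $[t,t+16h]$ contains a visit. To count these $t$, put $T':=T\wedge1$. Let $\rho_1$ be the first visit, and let $\rho_{i+1}$ be the first visit at or after $\rho_i+T'$. By Lemma 1.2(b), the number of finite $\rho_i$ is dominated by a geometric variable with mean $\lesssim(T')^{-1/2}$. Every visit lies in one of the intervals $[\rho_i,\rho_i+T')$.

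We claim that each counted $t$ lies in some $[\rho_i-16h,\rho_i+h)$. This is clear if $T=h$. If $T>h$, let $s\le t+16h$ be the first visit after $t$, and choose $i$ with $s\in[\rho_i,\rho_i+T')$. Then $\rho_i>t-T$, so $G_{t,h,T}$ forces $\rho_i>t$. Hence $\rho_i=s$, which proves the claim.

Each such interval contains at most 17 points of $h\mathbb N_0$. Taking expectations in (16) and summing over $h$, we obtain
$$\mathbb E[\#\{\text{splits}\}]\lesssim\varepsilon^{-1/2}\sum_{\varepsilon^2/2\le T\le1/\varepsilon}\frac{T^{1/4}}{\sqrt{T\wedge1}}\lesssim\varepsilon^{-1/2}\big(\varepsilon^{-1/2}+\varepsilon^{-1/4}\big)\lesssim\frac1\varepsilon .\qquad\square$$

#### Proof of Lemma 2.9

Fix $r$ and put $w:=\max_tM(r,t)I_t$. We bound $-V'(y)$ for $y>r$ in terms of $w$, and then integrate. The function $V$ is continuous, and it vanishes at infinity by (4).

**Part I: Jensen's inequality.** Let
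$$v:=\int_0^\infty P_tu\,dt=\int_0^\infty t\,P_tf\,dt .$$
By (3),
$$-v'(y)=\gamma(y)\int_0^y\frac{u(z)}{z\gamma(z)}\,dz. \tag{17}$$
For $y<y'$, the function $q(t):=P_tf(y)-P_tf(y')$ is non-negative, by additivity and the monotonicity of $f$. Its integral is $u(y)-u(y')$, and its first moment is $v(y)-v(y')$. Write $I(t)$ for $I_t$. Lemma 2.1 and the concavity of $I$ give
$$0\le V(y)-V(y')\le\big(u(y)-u(y')\big)\,I\Big(\frac{v(y)-v(y')}{u(y)-u(y')}\Big).$$
Hence $V$ is locally Lipschitz on $(0,\infty)$. With $\eta:=v'/u'$, we have almost everywhere
$$-V'(y)\le-u'(y)\,I(\eta(y)). \tag{18}$$

**Part II: a date for each $y$.** Put $\bar y:=y\wedge r^*$ and
$$\Phi(\ell):=\exp\big\{-\nu\ell+(1-\kappa)\bar y(1-e^{-\ell})\big\},\qquad\ell\ge0 .$$
Evaluating (17) at $\bar y$ and substituting $z=\bar ye^{-\ell}$ gives
$$\bar\eta:=\eta(\bar y)=\int_0^\infty\Phi(\ell)\,d\ell .$$
Define $t_1=t_1(y)$ by $D(t_1)=y/\bar y$, and let $t_2:=t_1+\bar\eta$. For $y>r^*$, formula (17), Lemma 1.1 and the identity $D'=\kappa D+1-\kappa$ yield
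$$\eta'(y)=\frac{S(y)}{y\gamma(y)}\le\frac1{\kappa y+A}=t_1'(y).$$
Since $t_1=0$ for $y\le r^*$, it follows that
$$\eta(y)\le t_2\qquad\text{for all }y>0. \tag{19}$$
Direct substitution in (2) gives
$$M(y,t_1)=-u'(y),\qquad M(y,t_2)=M(y,t_1)\,\Phi(\ell_2),\qquad \ell_2:=\log\frac{D(t_2)}{D(t_1)}. \tag{20}$$
Write $\beta_i:=\beta(t_i)$. Since $\beta=(\log D)'$ decreases, $\ell_2\le\beta_1\bar\eta$.

As $(1-\kappa)\bar y<\nu$, the function $\Phi$ decreases from $1$ to $0$. It is also log-concave. Therefore $\Phi(\bar\eta)\ge1/e$, a classical bound for increasing failure rates [3]. Indeed, let $Z$ have the tail function $\Phi$. Then $\mathbb E[Z]=\bar\eta$ and $-\log\Phi(Z)$ is standard exponential, so Jensen's inequality gives $-\log\Phi(\bar\eta)\le1$.

Using log-concavity again, together with $\beta_1\le1$, we get
$$\Phi(\ell_2)\ge\Phi(\beta_1\bar\eta)\ge e^{-\beta_1}.$$
Combining this with (18)–(20) and (2), we obtain for almost every $y>r$
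$$-V'(y)\le e^{\beta_1}M(y,t_2)\,I(t_2)\le e^{\beta_1-\beta_2(y-r)}\,w. \tag{21}$$

**Part III: integration.** Since $\Phi(\ell)\le e^{-\nu(\ell-1)^+}$, we have $\ell_2\le\bar\eta\le1+1/\nu$. Put $L:=e^{1+1/\nu}$ and $z:=y-r$. By (2),
$$\beta_1-\kappa=\frac{(1-\kappa)\bar y}{y}\le1\wedge\frac\nu z,\qquad \beta_2-\kappa=(\beta_1-\kappa)e^{-\ell_2}\ge\frac{\beta_1-\kappa}L .$$
For $z\ge L$, this gives $\beta_1-\beta_2z\le\kappa(1-z)$. For $z<L$, the mean value theorem gives
$$e^{\beta_1-\beta_2z}\le e^{\beta_1-\kappa z}\le e^{\kappa(1-z)}+e\,(\beta_1-\kappa).$$
Integrating (21) over $y>r$, we find
$$V(r)\le w\Big(\frac{e^\kappa}\kappa+e\int_0^L\Big(1\wedge\frac\nu z\Big)dz\Big).$$

Here $e^\kappa/\kappa\le1/\kappa+e-1$. If $\nu\le L$, the integral equals $1+2\nu-\nu\log\nu\le1+e<4$. If $\nu>L$, then $\nu>e$, and the integral equals $L<e^{1+1/e}<4$. The bracket is therefore at most $1/\kappa+5e-1<1/\kappa+13$. □
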